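# Which convex sets can replace the bounding box? Feasibility of multiple robust control barrier functions under smooth input bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A double integrator with bounded input and disturbance can be kept in an interval by assigning one robust control barrier function (RCBF) to each end point. We ask for which convex bodies in $\mathbb R^d$, $d\ge2$, this design still works if every supporting half-space receives an RCBF tuned to the full braking authority in its direction. We answer the question for all smooth, strictly convex input sets, assuming no regularity of the body. For $d\ge3$, the RCBFs are mutually feasible exactly when the authority is the support function of a centered ellipsoid and the body is homothetic to that ellipsoid. For $d=2$, they are mutually feasible exactly when the authority is the support function of a smooth body and the radius of curvature of the constraint is proportional to the inverse cube of the authority. In these cases the RCBFs describe the maximal safe set. In contrast to the interval, a linear class-$\mathcal K$ function is never feasible. When the constraint, input and disturbance sets are centered balls, we determine the sharp exponent, $3/4$, and the sharp gain.

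## I. Introduction

Control barrier functions (CBFs) turn a state constraint into an inequality on the input [1]. For a position constraint under input limits and disturbances, the robust control barrier function (RCBF) of [2] does so by adding the braking distance to the constraint function. Each RCBF can be satisfied alone, but several may ask for incompatible inputs. Spiller, Isbono and Schitz [3] proved that the two RCBFs of a scalar bounding box are mutually feasible if their common linear gain is large enough. No braking authority has to be held back for this.

Results for other constraint sets either omit input bounds, rely on special constraint directions, or accept a smaller safe set. Box constraints on vector outputs are treated in [4] without input bounds. Exact feasibility conditions for linear systems are given in [5] when the constraint directions form linearly independent parallel families. The closest multidimensional work is [6]. It shows that full-authority barriers can conflict in a wedge, and restores feasibility by designing for a reduced input set and adding barriers. Polyhedral constraints [7] and unions of balls [8] are handled under input bounds by restricting the speed. Filters with infinitely many constraints are studied in [9], and braking barriers indexed by a hyperplane normal are used for obstacle avoidance in [10]. None of these works determines the shapes for which nothing has to be given up.

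This paper asks which convex bodies share that property of the interval. We give each supporting half-space its own full-authority RCBF and assume that the input set is smooth and strictly convex, as for a thrust ball or a friction circle. Theorem 6 classifies the bodies for which these RCBFs are mutually feasible. Only ellipsoids occur for $d\ge3$. In the plane there is an infinite-dimensional family, but each actuator admits at most one shape. Theorem 9 rules out linear gains for every $d\ge2$. Theorem 10 gives the sharp replacement of the gain condition of [3] for balls.

Several ingredients are classical. The admissible velocities at a given position form a logarithmic Minkowski combination in the sense of [11]. The planar shapes turn out to be Petty's curvature images [12], and the rigidity for $d\ge3$ is in the spirit of the Maschke–Pick–Berwald theorem [13]. Our feedback is a form of Krasovskii's extremal aiming [14]. Extremal speeds of confined motions with bounded acceleration were studied by Schoenberg [15].

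Section II recalls the RCBF of a half-space. Section III contains the classification and the results on gains, and Section IV evaluates them for an aerial vehicle.

## II. Background

A *convex body* is a compact convex set with non-empty interior. It is *smooth* if each boundary point has only one outer unit normal. The support function of a compact set $C$ is $\sigma_C(n)=\max_{y\in C}n\cdot y$, and $\mathbb S$ is the unit sphere. Standard facts on support functions can be found in [16].

Consider the system
$$\dot x=v,\qquad \dot v=u+w,\qquad u\in\mathcal U,\quad w\in\mathcal W, \tag{1}$$
with state $z=(x,v)\in\mathbb R^{2d}$, measurable disturbances, and the constraint $x\in K$. The following assumptions hold throughout.

- $d\ge2$, and $K\subset\mathbb R^d$ is a convex body with support function $k=\sigma_K$.
- $\mathcal U$ is a smooth, strictly convex body.
- $\mathcal W$ is non-empty, compact and convex, and $-\mathcal W\subset\operatorname{int}\mathcal U$.

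Each $n\in\mathbb S$ defines a *wall* $h_n=n\cdot x-k(n)\le0$. The largest deceleration that can be guaranteed against this wall is the *braking authority*
$$a(n)=-\max_{w\in\mathcal W}\min_{u\in\mathcal U}\ddot h_n=\sigma_{\mathcal U}(-n)-\sigma_{\mathcal W}(n)>0 .$$
We extend $a$ to a positively homogeneous function on $\mathbb R^d$. It need not be convex. The RCBF of the wall is
$$H_n(z)=h_n+\frac{|n\cdot v|\,(n\cdot v)}{2a(n)} .$$
With $\Delta_n(u)=n\cdot u+\sigma_{\mathcal U}(-n)\ge0$, its worst-case derivative is
$$\Gamma_n(z,u)=\max_{w\in\mathcal W}\dot H_n=n\cdot v-|n\cdot v|+\frac{|n\cdot v|}{a(n)}\,\Delta_n(u). \tag{2}$$
Since $\mathcal U$ is strictly convex, $\Delta_n$ has exactly one zero $u^*(n)=\nabla\sigma_{\mathcal U}(-n)$ in $\mathcal U$, and $u^*$ is continuous. Since $\mathcal U$ is smooth, $u^*$ is injective on $\mathbb S$.

**Theorem 1** ([2, Theorem 9], for one wall). *Let $\alpha$ be any class-$\mathcal K$ function. At every state with $h_n\le0$ and $H_n\le0$, some $u\in\mathcal U$ satisfies $\Gamma_n(z,u)\le\alpha(-H_n(z))$.*

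By (2), one may take $u=u^*(n)$.

## III. Main Results

We impose all walls together. For $x\in K$, define the distance to a wall and the corresponding speed limit by
$$D(n)=k(n)-n\cdot x,\qquad \phi_x(n)=\sqrt{2a(n)D(n)} .$$
The intersection of the individual safe sets is the compact set
$$\begin{aligned}\mathcal S&=\{z\mid h_n\le0,\ H_n\le0\ \ \forall n\in\mathbb S\}\\&=\{(x,v)\mid x\in K,\ n\cdot v\le\phi_x(n)\ \ \forall n\in\mathbb S\}.\end{aligned}$$
If $a=\sigma_B$ for a convex body $B$, that is, if $B+\mathcal W=-\mathcal U$, then maximizing $n\cdot(x+tv)-t^2a(n)/2$ over $t\ge0$ shows that
$$\mathcal S=\{(x,v)\mid x+tv\in K+\tfrac{t^2}{2}B\ \ \forall t\ge0\}. \tag{3}$$

We call a class-$\mathcal K$ function $\alpha$ *feasible* if
$$U_\alpha(z)=\{u\in\mathcal U\mid \Gamma_n(z,u)\le\alpha(-H_n(z))\ \ \forall n\in\mathbb S\}$$
is non-empty for every $z\in\mathcal S$.

A wall is *active* at $z\in\mathcal S$ if $n\cdot v=\phi_x(n)$, or equivalently if $H_n=0$ and $n\cdot v\ge0$. It is *strictly active* if moreover $n\cdot v>0$. By (2), a strictly active wall forces $u=u^*(n)$. As $u^*$ is injective, the existence of a feasible $\alpha$ implies the following property.

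**(P)** *No state of $\mathcal S$ has two strictly active walls.*

**Lemma 2 (Outer bound).** *If $z(0)\notin\mathcal S$, there is a constant disturbance under which every input signal gives $x(t)\notin K$ for some $t\ge0$.*

*Proof.* We may assume $x(0)\in K$. Then some wall has $n\cdot v>0$ and $H_n>0$ at time zero. Choose $w$ maximizing $n\cdot w$, so that $\ddot h_n\ge-a(n)$ for every input. At $t=n\cdot v(0)/a(n)$ this gives $h_n\ge H_n(z(0))>0$. ∎

**Lemma 3 (Convexity of the speed limit).** *If (P) holds, then $\phi_x$ is convex on $\mathbb R^d$ for every $x\in K$.*

*Proof.* Let $x\in\operatorname{int}K$. Then $\phi_x>0$ on $\mathbb S$, and $V=\{v\mid(x,v)\in\mathcal S\}$ is a convex body. Fix $m\in\mathbb S$ and let $v$ maximize $m\cdot v$ over $V$. By (P), exactly one wall $n$ is active at $(x,v)$.

Suppose $n\ne m$. The vector $e=m-n$ satisfies $m\cdot e>0>n\cdot e$. Moving $v$ in the direction $e$ relaxes the constraints near $n$, and the others have uniform slack. Hence $v+\varepsilon e\in V$ for small $\varepsilon>0$, contradicting maximality.

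Thus $n=m$, so $\phi_x=\sigma_V$ is convex. Boundary points $x$ follow by taking limits. ∎

Convexity can be tested on two-dimensional subspaces. On such a plane $P$ with orthonormal basis $e_1,e_2$, write
$$n_\theta=e_1\cos\theta+e_2\sin\theta,\qquad n_\theta^\perp=\frac{dn_\theta}{d\theta}.$$
We identify a positively homogeneous function $f$ with $f(\theta)=f(n_\theta)$, and put $Lf=f''+f$ in the sense of distributions. Then $f$ is convex on $P$ if and only if $Lf\ge0$. It is linear over an open arc if and only if $Lf=0$ there.

For a planar body, $L\sigma_C$ is the radius of curvature, regarded as a measure. The body is smooth if and only if this measure is positive on every open arc. Because $a$ is a difference of support functions, $\mu=La$ is a signed measure.

**Lemma 4 (Curvature identity).** *Suppose $\phi_x$ is convex for every $x\in K$. Then on each plane $P$, $k(\theta)$ is $C^2$, $a(\theta)$ is $C^1$, and there is a constant $c=c_P>0$ with*
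$$Lk=c\,a^{-3}. \tag{4}$$

*Proof.* Let $\hat k(y)$ and $\hat a(y)$ be the values of $k$ and $a$ at $e_1+ye_2$. Given $y_0$, choose $x\in K$ with $(e_1+y_0e_2)\cdot x=\hat k(y_0)$. Put
$$\hat D(y)=\hat k(y)-(e_1+ye_2)\cdot x,\qquad f=\sqrt{2\hat a\hat D}.$$
The function $f$ is convex and non-negative, and $f(y_0)=0$. Hence $f(y)\le M|y-y_0|$ for $|y-y_0|\le1$, with $M$ locally uniform in $y_0$. The second differences of $\hat k$ with step $\varepsilon$ are therefore locally $O(\varepsilon^2)$. It follows that $\hat k\in C^1$ and that $\rho=\hat k''$ is locally bounded. With $\varepsilon=y-y_0$,
$$\hat D(y)=\varepsilon^2\!\int_0^1\xi\,\rho(y-\varepsilon\xi)\,d\xi,\qquad \hat D'(y)=\varepsilon\!\int_0^1\rho(y-\varepsilon\xi)\,d\xi .$$

By convexity of $f$, the quotient $\hat a\hat D/(y-y_0)^2$ is non-decreasing for $y>y_0$ and non-increasing for $y<y_0$. At each point $y$ where $\hat a$ is differentiable, the derivative of this quotient divided by $\hat a$ equals
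$$J_\varepsilon(y)=\frac{\hat a'}{\hat a}\int_0^1\xi\,\rho(y-\varepsilon\xi)\,d\xi+\frac1\varepsilon\int_0^1(1-2\xi)\,\rho(y-\varepsilon\xi)\,d\xi .$$
Since $y_0$ is arbitrary, $\varepsilon J_\varepsilon\ge0$ almost everywhere, for every $\varepsilon\neq0$.

We have $\int_0^1(1-2\xi)\,d\xi=0$ and $\int_0^1\xi(1-2\xi)\,d\xi=-\frac16$. Therefore, as $\varepsilon\to0$ from either side,
$$J_\varepsilon\to\frac{\hat a'\rho}{2\hat a}+\frac{\rho'}{6}$$
in the sense of distributions. The limit is both non-negative and non-positive, so $\rho'=-3\rho\,\hat a'/\hat a$. Thus $\rho$ is locally Lipschitz and $\rho\hat a^3$ is constant.

For $y=\tan\theta$ we have $\rho=\cos^3\theta\,Lk$ and $\hat a=a/\cos\theta$. This gives (4) on a half circle. Rotating the basis gives it on the whole circle. The constant is positive because $\int Lk=\int k>0$.

Finally, take $x\in\operatorname{int}K$. In the expression $a=\phi_x^2/(2D)$, the function $D$ is positive and $C^2$, and $\phi_x$ is positive and convex. So $a'$ can only jump upwards. In the expression $a(n)=\sigma_{\mathcal U}(-n)-\sigma_{\mathcal W}(n)$, the first term is $C^1$, so $a'$ can only jump downwards. Hence $a\in C^1$. ∎

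Suppose that (4) holds on a plane and $a\in C^1$. For $x\in K$ we have $LD=ca^{-3}$. If $D(\theta_0)=0$, then $D'(\theta_0)=0$ and
$$D(\theta_0+\delta)=c\int_0^\delta\frac{\sin(\delta-\xi)}{a(\theta_0+\xi)^3}\,d\xi>0\qquad(0<|\delta|\le\pi). \tag{5}$$
So $D$ has at most one zero on the circle. Define
$$q=aD'-a'D=a^2(D/a)',\qquad E=2cD/a-q^2 .$$
Both functions are continuous and of bounded variation. From $dq=ca^{-2}d\theta-D\,d\mu$ we obtain
$$dE=2qD\,d\mu. \tag{6}$$
Where $D>0$, differentiating the geometric mean twice gives
$$\frac{L\phi_x}{\phi_x}=\frac{\mu}{2a}+\frac{LD}{2D}-\frac{q^2}{4a^2D^2}=\frac{\mu}{2a}+\frac{E}{4a^2D^2}. \tag{7}$$

**Lemma 5 (Convexity of the authority).** *Suppose that (4) holds on $P$ and $a(\theta)$ is $C^1$. Then $\phi_x$ is convex on $P$ for all $x\in K$ if and only if $\mu\ge0$. In that case*
$$L\phi_x\ge\frac{\phi_x}{2a}\,\mu\qquad\text{for all }x\in K. \tag{8}$$

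*Proof.* Let $\mu\ge0$ and $x\in\operatorname{int}K$. The function $D/a$ is periodic, so $q$ has zeros, and $E>0$ at each of them. If $q(\theta)>0$, then by (6) $E$ is non-decreasing from the preceding zero of $q$ up to $\theta$. If $q(\theta)<0$, then $E$ is non-increasing from $\theta$ up to the next zero. So $E>0$ everywhere, and (7) gives (8). Uniform convergence extends (8) to $x\in\partial K$.

Conversely, let all $\phi_x$ be convex. By (7),
$$2aD^2\,d\mu+E\,d\theta\ge0\qquad\text{on }\{D>0\}. \tag{9}$$
Taking $x$ in the interior shows that the singular part of $\mu$ is non-negative.

Let $\mu_0$ be the density of $\mu$ at $\theta_0$. For almost every $\theta_0$, the total variation of $\mu-\mu_0\,d\theta$ on $[\theta_0,\theta_0+\varepsilon]$ is $o(\varepsilon)$. Fix such a point and choose $x$ with $D(\theta_0)=0$. Put $a_0=a(\theta_0)$ and $\rho_0=ca_0^{-3}$. At $\theta_0+\delta$, as $\delta\downarrow0$,
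$$D\sim\tfrac12\rho_0\delta^2,\qquad q\sim a_0\rho_0\delta,\qquad E=\tfrac14\mu_0a_0\rho_0^2\delta^4+o(\delta^4),$$
where the last relation follows from (6) and $E(\theta_0)=0$. Integrating (9) over $0<\delta<\varepsilon$ yields
$$\tfrac3{20}\mu_0a_0\rho_0^2\,\varepsilon^5+o(\varepsilon^5)\ge0 .$$
Hence $\mu_0\ge0$. ∎

These lemmas lead to the classification.

**Theorem 6 (Admissible shapes).** *Under the assumptions of Section II, the following are equivalent.*

*(i) Some class-$\mathcal K$ function is feasible.*

*(ii) There is a continuous feedback $\kappa\colon\mathbb R^{2d}\to\mathcal U$ such that, for every disturbance, every closed-loop solution starting in $\mathcal S$ satisfies $x(t)\in K$ for all $t\ge0$.*

*(iii) The authority is the support function of a smooth convex body $B$, and*

- *if $d=2$, then $k''+k=c\,a^{-3}$ for a constant $c>0$;*
- *if $d\ge3$, then $B$ is an ellipsoid centered at the origin and $K=x_0+\lambda B$ for some $x_0\in\mathbb R^d$ and $\lambda>0$.*

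*In this case $\kappa$ renders $\mathcal S$ forward invariant, and $\mathcal S$, given by (3), is the maximal safe set.*

*Proof.* We have already seen that (i) implies (P). We show (ii)⇒(i), (P)⇒(iii) and (iii)⇒(ii). Maximality is Lemma 2.

### A. From a safe feedback to feasibility

Assume (ii). A solution starting in $\mathcal S$ cannot leave $\mathcal S$, since otherwise the disturbance could switch to that of Lemma 2. Considering constant disturbances, we conclude that $\Gamma_n(z,\kappa(z))\le0$ whenever $z\in\mathcal S$ and $H_n(z)=0$.

Let $\omega(r)$ be the supremum of $\max\{\Gamma_n(z,\kappa(z)),0\}$ over all $z\in\mathcal S$ and $n\in\mathbb S$ with $-H_n(z)\le r$. This function is bounded and non-decreasing. By compactness, $\omega(r)\to0$ as $r\downarrow0$. Then
$$\alpha(r)=r+\int_1^2\omega(r\xi)\,d\xi$$
is of class $\mathcal K$ and dominates $\omega$. Hence $\kappa(z)\in U_\alpha(z)$ on $\mathcal S$.

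### B. Necessity in the plane

Assume (P). By Lemmas 3–5, in any dimension, (4) holds on every plane and $a=\sigma_B$ is convex. For $d=2$ it remains to show that $B$ is smooth.

Suppose that $\mu=0$ on an open arc containing $\theta_0$, and choose $x\in K$ with $D(\theta_0)=0$. By (6), $E=0$ on the arc. By (5) and (7), $\phi_x$ is positive and satisfies $L\phi_x=0$ on some arc $(\theta_0,\theta_0+\varepsilon)$. So it agrees there with a linear function $n\cdot v$. Convexity gives $n\cdot v\le\phi_x(n)$ for all $n$, and therefore $(x,v)\in\mathcal S$. Every wall of the smaller arc is strictly active at this state, contradicting (P).

### C. Necessity for $d\ge3$

The convex functions $a$ and $\sigma_{\mathcal W}$ have a sum that is differentiable off the origin. Hence both are $C^1$ there.

Restrict $k$ and $a$ to a three-dimensional subspace, identified with $\mathbb R^3$. For $\zeta\neq0$ let $Q(\zeta)=c_{\zeta^\perp}|\zeta|^2$, and let $Q(0)=0$. Integrating (4) gives $c_P=\int k\,/\int a^{-3}$ over the unit circle of $P$, so $Q$ is continuous. By homogeneity, (4) can be written as
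$$\partial_m^2k(n)=\frac{Q(n\times m)}{a(n)^3}\qquad(n\ne0,\ m\in\mathbb R^3). \tag{10}$$

For fixed $m$, the right side is continuous in $n$. By polarization, all second distributional derivatives of $k$ are continuous, so $k$ is $C^2$ off the origin. The left side of (10) is then a quadratic form in $m$. Thus $Q$ is quadratic on every plane $n^\perp$. It obeys the parallelogram law and is therefore a positive definite quadratic form.

Under a substitution $n\mapsto Tn$, cross products transform by the cofactor matrix of $T$. Every positive definite $3\times3$ matrix is a cofactor matrix, so we may choose linear coordinates in which $Q(\zeta)=|\zeta|^2$. Then
$$\nabla^2k(n)=a(n)^{-3}\big(|n|^2I-nn^T\big),$$
and in particular $k$ is $C^3$. For an orthonormal triple $n,e,e'$ this gives
$$\partial_e(a^{-3})=\partial_e\partial_{e'}\partial_{e'}k=\partial_{e'}\partial_e\partial_{e'}k=0$$
at $n$. So $a$ is constant on the unit sphere, and $\nabla^2(k-\lambda a)=0$ for some $\lambda>0$.

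Consequently, on each three-dimensional subspace, $a^2$ is a quadratic form and $k-\lambda a$ is linear. Any two vectors lie in such a subspace, so $a^2$ obeys the parallelogram law on $\mathbb R^d$. The identity $k(n)+k(-n)=2\lambda a(n)$ shows that $\lambda$ does not depend on the subspace. Hence $k-\lambda a$ is linear on $\mathbb R^d$, which is (iii).

### D. Uniqueness of the active wall

Assume (iii). As in Part C, $a$ is $C^1$ off the origin. On every plane, (4) holds and $\mu$ is positive on every open arc. For $d=2$ this is the hypothesis. For $d\ge3$ it follows from the identity $a^3La=\det A$, valid when $a^2=n^TAn$ on the plane. Thus (8) holds.

Suppose that distinct walls $n_1,n_2$ are active at $(x,v)\in\mathcal S$. If $n_2=-n_1$, then $\phi_x(n_1)+\phi_x(n_2)=0$, so $K$ has width zero in this direction. This is impossible.

Otherwise $\phi_x(n)-n\cdot v$ is convex and non-negative on the plane spanned by $n_1,n_2$, and it vanishes at both vectors. It then vanishes on the arc between them, so $L\phi_x=0$ there. This contradicts (8), because $\phi_x$ has at most one zero on the circle. Hence at most one wall is active.

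### E. Construction of the feedback

Translate $K$ so that $0\in\operatorname{int}K$, and define
$$\Lambda_n(z)=\frac1{k(n)}\Big(n\cdot x+\frac{\max\{n\cdot v,0\}^2}{2a(n)}\Big),\qquad \Lambda=\max_{n\in\mathbb S}\Lambda_n .$$
Then $\mathcal S=\{\Lambda\le1\}$. Let $Z$ be the closed set of states with $\Lambda(z)\ge1$ at which some maximizer satisfies $n\cdot v\ge0$.

Such a maximizer is an active wall for the dilated body $\Lambda(z)K$, which also satisfies (iii). By Part D it is unique, and we denote it by $N(z)$. The map $N\colon Z\to\mathbb S$ has a closed graph and is therefore continuous. Extend $u^*\circ N$ continuously to $\mathbb R^{2d}$ by Tietze's theorem, and let $\kappa$ be the projection of this extension onto $\mathcal U$.

Closed-loop solutions exist for all $t\ge0$, and $\Lambda$ is locally Lipschitz in $t$ along each of them. At almost every time, $\dot\Lambda=\dot\Lambda_n$ for every current maximizer $n$, because $\Lambda-\Lambda_n$ attains its minimum at that time. Suppose $\Lambda\ge1$.

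- If $n\cdot v<0$, then $\dot\Lambda_n=n\cdot v/k(n)<0$.
- If $n\cdot v\ge0$, then $\kappa=u^*(n)$, and (2) gives $\dot\Lambda_n\le0$.

Hence $\{\Lambda\le1\}$ is forward invariant, which proves (ii). ∎

Theorem 6 excludes all polytopes. Keeping only the facet normals does not help. At an interior position the admissible velocities then form a polytope, and at each of its vertices at least two walls are strictly active.

Without disturbances, the obstruction applies to arbitrary input signals.

**Corollary 7 (Viability kernel).** *Let $\mathcal W=\{0\}$. The set of states from which some measurable input keeps $x$ in $K$ forever equals $\mathcal S$ if and only if (iii) holds.*

*Proof.* Sufficiency follows from Theorem 6. For necessity, note that a safe trajectory stays in $\mathcal S$ by Lemma 2. If $n$ is strictly active initially, then (2) and $H_n\le0$ force $u(t)=u^*(n)$ for almost all small $t$. So (P) holds, and Parts B and C give (iii). ∎

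**Corollary 8 (One shape per planar actuator).** *Let $d=2$, and let $a=\sigma_B$ with $B$ smooth. A body $K$ satisfying (i)–(iii) exists if and only if*
$$\int_0^{2\pi}a(\theta)^{-3}\,n_\theta\,d\theta=0. \tag{11}$$
*It is then unique up to translation and dilation, and its boundary is*
$$x(\theta)=x(0)+c\int_0^\theta a(\xi)^{-3}\,n_\xi^\perp\,d\xi .$$

*Proof.* Condition (11) is the condition for (4) to have a periodic solution. For a given $c$, this solution is unique up to a linear function. It is a support function because $Lk>0$. The boundary point $x=kn_\theta+k'n_\theta^\perp$ has derivative $(Lk)\,n_\theta^\perp$. ∎

Condition (11) says that the polar body of $B$ has its centroid at the origin. In particular, it holds whenever $B=-B$.

We now turn to the choice of $\alpha$. For an interval, all sufficiently large linear gains are feasible [3]. This has no counterpart in higher dimensions.

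**Theorem 9 (No linear gain).** *Under the assumptions of Section II, no feasible $\alpha$ satisfies $\alpha(r)=O(r)$ as $r\downarrow0$.*

*Proof.* Suppose otherwise. Since $H_n$ is bounded on $\mathcal S$, some linear function $Cr$ is feasible, and (iii) holds.

The inequality $\Gamma_n\le-CH_n$ is homogeneous in $n$, so it is preserved by affine changes of the position coordinates. For $d\ge3$ we may therefore assume that $a(n)=|n|$ and that $K$ is the centered ball of radius $c$, and we fix a coordinate plane. In either case, consider the periodic motion
$$x=kn_\theta+k'n_\theta^\perp,\qquad \dot\theta=a^2/\sqrt c .$$
By (4),
$$v=\frac{\sqrt c}{a}\,n_\theta^\perp,\qquad \dot v=-\nabla a(n_\theta)=u^*(n_\theta)+\nabla\sigma_{\mathcal W}(n_\theta).$$
This motion stays in $K$ and satisfies $\ddot h_m\ge-a(m)$ for every wall $m$. By the proof of Lemma 2, it lies in $\mathcal S$.

Fix a state of the motion and let $u\in U_\alpha(z)$ for $\alpha(r)=Cr$. For $m=n_{\theta+\delta}$ with small $\delta>0$, the speed $m\cdot v$ is positive and of exact order $\delta$, while $-H_m\le-h_m=O(\delta^2)$. By (2), $\Delta_m(u)=O(\delta)$. Letting $\delta\downarrow0$ gives $u=u^*(n_\theta)$.

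Thus the input that generates the motion is the only element of $U_\alpha(z)$. Since $\nabla\sigma_{\mathcal W}(n_\theta)\in\mathcal W$, it follows that $\dot H_m\le-CH_m$ along the motion, for every fixed wall $m$. So once $H_m$ is negative, it remains negative. But for $m$ in the plane of motion, $H_m<0$ when $m\cdot v<0$, and $H_m=0$ each time $n_\theta=m$. This is a contradiction. ∎

For balls, the least possible growth of $\alpha$ can be found exactly.

**Theorem 10 (Sharp gain for balls).** *Let $K,\mathcal U,\mathcal W$ be centered Euclidean balls in $\mathbb R^d$, $d\ge2$, with radii $R>0$ and $u_{\max}>w_{\max}\ge0$. Put $a_{\max}=u_{\max}-w_{\max}$ and*
$$\gamma^*=u_{\max}\Big(\frac{32}{R\,a_{\max}^2}\Big)^{1/4}.$$

*(a) The function $\alpha(r)=\gamma^*r^{3/4}$ is feasible.*

*(b) Every feasible $\alpha$ satisfies $\liminf_{r\downarrow0}\alpha(r)/r^{3/4}\ge\gamma^*$.*

*(c) No feedback as in Theorem 6(ii) is locally Lipschitz.*

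*In particular, $\gamma r^{3/4}$ is feasible if and only if $\gamma\ge\gamma^*$.*

*Proof.* Measure length in units of $R$ and time in units of $\sqrt{R/a_{\max}}$. Then $R=a_{\max}=1$, the input radius is $\bar u=u_{\max}/a_{\max}$, and the claimed gain is $2^{5/4}\bar u$. By (3), $\mathcal S$ consists of the states with $|x+tv|\le1+t^2/2$ for all $t\ge0$.

### A. States with an active wall

Let $n$ be active, and put $\nu=n\cdot v\ge0$ and $\tau=|v-\nu n|$. Then $n\cdot(x+\nu v)=1+\nu^2/2$, which forces
$$x=(1+\nu^2/2)\,n-\nu v. \tag{12}$$
For any state of the form (12) with $\nu=n\cdot v$, expansion gives
$$(1+t^2/2)^2-|x+tv|^2=(t-\nu)^2\Big(1-\frac{\nu^2}4-\tau^2+\frac{t(t+2\nu)}4\Big).$$
Such a state therefore lies in $\mathcal S$ if and only if
$$\tau^2\le1-\nu^2/4. \tag{13}$$
In particular, $\nu\le2$ and $|v|\le2$.

### B. Lower bounds

Fix a plane containing $n$. Let $z_\nu=(x_\nu,v_\nu)$ be the state (12) with $v_\nu=\nu n+\sqrt{1-\nu^2/4}\;n^\perp$. For $0<\nu<2$ the wall $n$ is strictly active, so $U_\alpha(z_\nu)=\{-\bar un\}$ for every feasible $\alpha$. Letting $\nu\downarrow0$ shows that $-\bar un\in U_\alpha(n,n^\perp)$.

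At the state $(n,n^\perp)$, the wall $m=n\cos\delta+n^\perp\sin\delta$ with small $\delta>0$ has
$$-H_m=\tfrac12(1-\cos\delta)^2,\qquad \Gamma_m=\bar u\sin\delta\,(1-\cos\delta).$$
The ratio $\Gamma_m/(-H_m)^{3/4}$ tends to $2^{5/4}\bar u$ as $\delta\downarrow0$. This proves (b).

By Part A of the proof of Theorem 6, a feedback as in (ii) satisfies $\kappa(z_\nu)=-\bar un$. By continuity, $\kappa(n,n^\perp)=-\bar un$ for every unit vector $n$ of the plane. Now $|x_\nu|=1$, $|x_\nu-n|=\nu$ and $|v_\nu-x_\nu^\perp|=O(\nu^2)$. So the states $z_\nu$ and $(x_\nu,x_\nu^\perp)$ are $O(\nu^2)$ apart, while their inputs differ by $\bar u\nu$. This proves (c).

### C. Feasibility when a wall is active

For $u=-\bar ue$ with $|e|\le1$, (2) gives $\Gamma_m\le\bar u\,|m\cdot v|\,(1-m\cdot e)$. To prove (a), it suffices to find for each $z\in\mathcal S$ a vector $e$ with $|e|\le1$ and
$$|m\cdot v|\,(1-m\cdot e)\le2^{5/4}(-H_m)^{3/4}\qquad\forall m\in\mathbb S. \tag{14}$$

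If $n$ is active, take $e=n$. Fix $m$ and write
$$\eta=1-m\cdot n\in[0,2],\quad s=m\cdot v,\quad D=1-m\cdot x\ge0,\quad F=-H_m=D-s|s|/2\ge0 .$$
We must show $s^4\eta^4\le32F^3$, and we may assume $\eta>0$. From (12),
$$D=\eta-(1-\eta)\nu^2/2+\nu s. \tag{15}$$
The Cauchy–Schwarz inequality in the orthogonal complement of $n$, together with (13), gives
$$(s-\nu(1-\eta))^2\le(1-\nu^2/4)\,\eta(2-\eta).$$
By (15), this is equivalent to
$$(s+\nu\eta/2)^2\le(2-\eta)D. \tag{16}$$

*Case $s\ge0$.* Put $p=2F/\eta$. Inequality (16) gives $p\ge D+\nu s$. Since $D\ge s^2/2$, we get $2p\ge s^2+2\nu s$. Since $D\ge\eta-\nu^2/2$ by (15), we also get $\eta\le p+\nu^2/2$. Therefore
$$4p^3\ge p\,(s^4+4\nu^2s^2)\ge s^4(p+2\nu^2)\ge s^4\eta .$$
Multiplying by $\eta^3$ gives the claim.

*Case $s=-b<0$.* Here $32F^3=4(b^2+2D)^3\ge4b^4(b^2+6D)$, so it suffices to prove
$$b^2+6D\ge\eta^4/4. \tag{17}$$

First let $\eta\le1$. Put $y=\nu\eta/2$ and $\varepsilon=\sqrt{2D}$. By (16), $y\le b+\varepsilon$. Multiplying (15) by $\eta^3/4$ and rearranging gives
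$$\begin{aligned}\frac{\eta^4}4&=\frac{D\eta^3}4+\frac{yb\eta^2}2+\frac{\eta(1-\eta)y^2}2\le\frac{\varepsilon^2}8+\frac{yb}2+\frac{y^2}8\\&\le\frac{5b^2}8+\frac{3b\varepsilon}4+\frac{\varepsilon^2}4\le b^2+\frac{5\varepsilon^2}8,\end{aligned}$$
which implies (17).

Now let $1\le\eta\le2$, and put $b_0=\eta^2/2\le2$. If $b\ge b_0$, then (17) is clear. Otherwise, for fixed $\eta$ and $\nu$, regard
$$D-(b_0-b)=\eta+(\eta-1)\nu^2/2-\nu b-b_0+b$$
as an affine function of $b\in[0,b_0]$. At $b=0$ it is at least $\eta-\eta^2/2\ge0$. At $b=b_0$ it equals $\eta+(\eta-1)\nu^2/2-\nu\eta^2/2$. This expression is concave in $\eta$, with the non-negative values $1-\nu/2$ at $\eta=1$ and $(2-\nu)^2/2$ at $\eta=2$. Hence $D\ge b_0-b$, and
$$b_0^2-b^2\le4(b_0-b)\le6D,$$
which is (17).

### D. Feasibility at the remaining states

If $v=0$, then (14) is trivial. Otherwise, if no wall is active, scale up the velocity until one becomes active. This gives $v=\beta\tilde v$ with $0<\beta<1$, where $\tilde z=(x,\tilde v)\in\mathcal S$ has an active wall $n$.

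Take $e=\beta^2n+(1-\beta^2)x$. With $D=1-m\cdot x$,
$$\begin{aligned}1-m\cdot e&=\beta^2(1-m\cdot n)+(1-\beta^2)D,\\ -H_m(z)&=\beta^2(-H_m(\tilde z))+(1-\beta^2)D .\end{aligned}$$
Part C gives $|m\cdot\tilde v|(1-m\cdot n)\le2^{5/4}(-H_m(\tilde z))^{3/4}$. Since $|\tilde v|\le2$ and $D\le2$, we also have $|m\cdot\tilde v|\,D\le2^{5/4}D^{3/4}$. Now (14) follows from $|m\cdot v|\le|m\cdot\tilde v|$ and the concavity of $r^{3/4}$. ∎

## IV. Numerical Example

All values in this section are evaluated from the formulas above. We use the vehicle data of [3]: mass $1\,\mathrm{kg}$, maximal thrust $15\,\mathrm N$, and disturbance bound $5\,\mathrm{m/s^2}$. Attitude dynamics are neglected, so the thrust vector is the input, and the disturbance may act in any direction.

With the third axis pointing down, $\mathcal U$ is a ball of radius $15$ centered at $(0,0,9.81)$. Thus $a(n)=10-9.81\,n_3$ on $\mathbb S$. This function is not even, so by Theorem 6 no three-dimensional convex geofence has mutually feasible full-authority RCBFs. The same holds for motion in a vertical plane, because the vertical component of (11) is positive. The feasibility of altitude control in [3] therefore does not extend to bounded convex fences in two or three dimensions that include the vertical direction.

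In level flight with a horizontal disturbance, the input set is a disc. We have
$$u_{\max}=\sqrt{15^2-9.81^2}\approx11.35\,\mathrm{m/s^2},\qquad a_{\max}\approx6.35\,\mathrm{m/s^2}.$$
By Corollary 8, circular fences work and no other convex fence does, not even a slightly eccentric ellipse. For $R=10\,\mathrm m$, the maximal safe set is
$$\{(x,v)\mid |x+tv|\le R+a_{\max}t^2/2\ \ \forall t\ge0\}.$$
It permits a speed of $\sqrt{Ra_{\max}}\approx7.97\,\mathrm{m/s}$ along the fence. Every linear gain is infeasible, whereas $\gamma r^{3/4}$ is feasible exactly for $\gamma\ge\gamma^*\approx6.02\,\mathrm{m^{1/4}/s}$.

Planar shapes other than ellipses do occur. Let $\rho=1+\frac15\cos3\theta$ and $a=\rho^{-1/3}$. Then
$$\frac{La}{a}=1+\frac49\Big(\frac{\rho'}{\rho}\Big)^2-\frac{\rho''}{3\rho}\ge\frac14 ,$$
so $a$ is the support function of a smooth, strictly convex body $B$. For $\mathcal U=-B$ and $\mathcal W=\{0\}$, the admissible shape has support function $k=1-\frac1{40}\cos3\theta$. It is a rounded triangle of constant width.

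## V. Conclusions

For a double integrator with a smooth, strictly convex input set, we have determined all convex bodies whose full-authority RCBFs are mutually feasible. They are ellipsoids matched to the braking authority when $d\ge3$, and curvature images determined by it when $d=2$. In these cases the RCBFs give the maximal safe set, but they require a class-$\mathcal K$ function that is not Lipschitz at zero. The sharp exponent and gain were obtained for balls only. Input sets with corners are not covered by the classification. They admit further cases, since the facet RCBFs of a box with box-shaped input and disturbance sets decouple into copies of the problem in [3].
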